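# Optimal Graph Theoretic Clustering into K Clusters: A Randomized Reduction to Graphs with Õ(K) Vertices and Its Application to Parallel Computation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu and Leahy divide a graph into $K$ clusters, minimizing the largest maximum flow between clusters, by deleting the $K-1$ lightest arcs of a Gomory–Hu tree. Their condensation theorems often shrink the graph beforehand, but give no bound on the resulting size. It is shown here that the flow computations can always be confined to small graphs. For a connected graph with $n$ vertices, $m$ arcs and arbitrary positive real capacities, a Monte Carlo algorithm finds an exactly optimal $K$-partition with $\tilde O(m)$ arithmetic operations and polylogarithmic parallel depth, apart from maximum flow and Gomory–Hu computations on graphs having $\tilde O(K)$ vertices in total. Hence $\tilde O(m+K^4)$ operations suffice for real capacities. For polynomially bounded integer capacities, the whole computation can be done in polylogarithmic depth with $\tilde O(m+K^{O(1)})$ work.**

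***Index Terms*—Clustering, condensation, cyclic order, parallel algorithm, partially equivalent tree.**

## I. Introduction

CLUSTERING divides a data set into $K$ groups so that similar items stay together. When similarities are recorded as the arc capacities of an undirected graph $G$, the maximum flow $\lambda(u,v)$ measures how tightly two items are bound. A $K$-partition is called *optimal* if it minimizes the largest $\lambda(u,v)$ over pairs in different groups.

Wu and Leahy [1] showed that an optimal partition is obtained by deleting the $K-1$ lightest arcs of the equivalent tree of Gomory and Hu [2]. Their Theorem 5 shows that a smaller, partially equivalent tree is enough: vertices may be condensed whenever a subgraph certifies that the flow between them reaches a chosen threshold. On some graphs, however, this condenses nothing.

Later work falls into three groups. Throughout, $G$ has $n$ vertices and $m$ arcs, and $\tilde O$ hides factors polylogarithmic in $n$.

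1) *Complete trees.* Following [3], [4], Probst Gutenberg and Yuan [5] reduce the equivalent tree to maximum flow problems of total size $\tilde O(m)$, for polynomially bounded integer capacities. Near-linear maximum flow algorithms have been announced (see [5], [6]), one of which would give the tree in near-linear work and $\tilde O(\sqrt n)$ depth [5]. The cost of this reduction grows with the bit length of the capacities. For real capacities, the classical method solves flow problems on as many as $n$ vertices, at $O(mn)$ operations each [7].

2) *Small thresholds.* Partial trees can be built quickly when the capacities are integers and the threshold is small [8], [9].

3) *Cuts close to the minimum.* The case $K=2$ is the minimum cut problem. It can be solved in near-linear work [10], also with polylogarithmic depth [11], and sequentially in linear time [12]. Apers *et al.* [13] and Sun [14] compute the clusters at thresholds near the minimum cut value, Sun for any fixed factor below $5/4$. The cuts of an optimal $K$-partition may be arbitrarily heavier than this.

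This paper shows that the total number of vertices in the flow problems can be made nearly proportional to $K$, whatever the capacities are. Two bounds follow which, to my knowledge, are new. With real capacities, the problem takes a near-linear number of operations for all $K\le m^{1/4}$. With polynomially bounded integer capacities, it takes near-linear work and polylogarithmic depth for all $K$ up to a fixed small power of $m$. No gain is claimed for $K$ close to $n$, or over the announced sequential bound for polynomially bounded integers.

Several ingredients are due to others. Raising a threshold by small factors, and guiding the search by a tree that light cuts rarely cross, come from [3], [10]. Demand graphs that preserve a laminar family of cuts come from the Karzanov–Lomonosov locking theorem and its algorithmic form [15]. They are used to build guide trees in [5], which is the closest earlier work. Cyclic orders displaying the near-minimum cuts of an ordinary graph appear in [14], which credits Gholami, Hajiaghayi and Mittal with an earlier construction.

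The new step is to build and search such orders in the presence of auxiliary vertices, with flow problems posed *on the auxiliary vertices alone*. For this, each relevant cut must be a single interval of an order, whereas the orders searched in [5] may be crossed four times.

Section II states the results. Section III treats one highly connected set of vertices. Section IV assembles the clustering algorithm.

## II. Formulation

### A. Background from Network Flow Theory

Let $c(uv)$ be the capacity of an arc, and let $d(S)$ be the total capacity of the arcs with exactly one end in $S$. The standard cut inequalities are

$$d(S)+d(S')\ge d(S\cap S')+d(S\cup S'),\tag{1}$$

$$d(S)+d(S')\ge d(S\setminus S')+d(S'\setminus S).\tag{2}$$

An *equivalent tree* is a tree on the vertex set with two properties. Each arc carries the value of the cut defined by its removal, and $\lambda(u,v)$ is the smallest capacity on the path from $u$ to $v$.

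*Theorem 1 (Gomory–Hu [2]):* A graph on $k$ vertices has an equivalent tree, computable from $k-1$ maximum flows in condensations of the graph. If $S$ is one side of a minimum cut between some two vertices, and $u,v\notin S$, then condensing $S$ into one vertex does not change $\lambda(u,v)$.

For $\theta>0$, the relation $\lambda(u,v)\ge\theta$ divides the vertices of a graph $H$ into *$\theta$-classes*. Their number $\kappa_H(\theta)$ is one more than the number of arcs lighter than $\theta$ in an equivalent tree. A cut of value below $\theta$ splits no $\theta$-class.

### B. Condensation and Optimal Partitions

From now on $G$ is a connected simple graph on the vertex set $V$, with positive capacities, and $2\le K\le n$.

*Definition:* A *$K$-node partially equivalent tree* is a tree whose nodes partition $V$ into $K$ sets. Each arc carries the value of the cut it defines in $G$. For $u,v$ in different nodes, $\lambda(u,v)$ is the smallest capacity on the tree path. For $u,v$ in the same node, $\lambda(u,v)$ is at least the largest capacity in the tree.

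For a graph $H$ on $V$ and a partition $\Pi$ of $V$, let $H/\Pi$ be obtained by condensing every part. A cut *survives* if it splits no part. The classes of $H/\Pi$, regarded as subsets of $V$, are unions of classes of $H$. Call $\Pi$ *faithful at $\theta$* if

$$\kappa_{H/\Pi}(\theta)\ge\min\{K,\kappa_H(\theta)\}.$$

*Lemma 1:* (a) If $\Pi$ is faithful at $\theta$ and $\kappa_{H/\Pi}(\theta)<K$, then $H$ and $H/\Pi$ have the same $\theta$-classes.

(b) Suppose $\Pi$ is faithful for $G$ at every $\theta$. In an equivalent tree of $G/\Pi$, contract all but the $K-1$ lightest arcs. The result is a $K$-node partially equivalent tree of $G$, and its nodes form an optimal $K$-partition.

*Proof:* In (a), the hypotheses give $\kappa_H(\theta)\le\kappa_{H/\Pi}(\theta)$. One partition refines the other, so they are equal.

In (b), faithfulness at large $\theta$ shows that $\Pi$ has at least $K$ parts. Let $a$ be the largest retained capacity. Part (a) applies at every $\theta\le a$, so

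$$\min\{\lambda_G(u,v),a\}=\min\{\lambda_{G/\Pi}(u,v),a\},$$

where $\lambda_{G/\Pi}=\infty$ within a part. Together with $\lambda_G\le\lambda_{G/\Pi}$, this gives the required properties of the tree. The largest flow between its nodes is $a$. Since $\kappa_G(a)<K$, every $K$-partition separates some pair with $\lambda_G(u,v)\ge a$. □

### C. The Main Theorem and Its Consequences

The model is a parallel random access machine with unit-cost arithmetic and comparisons on real numbers, and coins of prescribed bias. *Work* is the total number of operations, so it also bounds sequential time. *Depth* is the number of parallel steps. Sorting, prefix sums, maximum spanning forests, elementary operations on rooted trees and Euler circuits take near-linear work and polylogarithmic depth [21], [22].

Two external routines are used. A *flow call* returns a maximum flow and the minimum cut with smallest source side. A *tree call* returns an equivalent tree.

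*Theorem 2:* Let $G$ have arbitrary positive real capacities. A randomized algorithm finds a $K$-node partially equivalent tree and an optimal $K$-partition with probability at least $1-1/n$. Counting each call as one step, it uses $\tilde O(m)$ work and $\tilde O(1)$ depth. The graphs in all its flow calls and tree calls have, together, $\tilde O(K)$ vertices and $\tilde O(m)$ arcs.

The following bounds include the cost of the calls and have the same success probability.

*Corollary 1:* For real capacities, the tree and the partition can be found sequentially in $\tilde O(m+K^2\min\{m,K^2\})$ operations. They can also be found with $\tilde O(m+K^4)$ work and $\tilde O(K^3)$ depth.

*Corollary 2:* For integer capacities bounded by a polynomial in $n$, they can be found with $\tilde O(m+K^{O(1)})$ work and $\tilde O(1)$ depth.

If a threshold $\mathcal F_T$ is given instead of $K$, as in [1], double $K$ until the tree has an arc of capacity at least $\mathcal F_T$ or $K$ reaches $n$. This yields the $\mathcal F_T$-classes within the same bounds, with $\kappa_G(\mathcal F_T)$ in place of $K$. These classes form the coarsest condensation that preserves every cut lighter than $\mathcal F_T$.

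### D. An Example

Take a cycle in which two arcs have capacity 1 and the rest have capacity 2, and let $\mathcal F_T=3$. There are two classes. In a proper subgraph every flow is at most 2, so the local test of [1] never applies. When the subgraphs are paths, they also have no interior branches to condense. The last level of that hierarchy therefore contains all $n$ vertices. Theorem 2 makes calls on only $\tilde O(1)$ vertices.

## III. Searching One Class with Small Flow Problems

In this section $N$ is a graph of size polynomial in $n$. Its vertices are *terminals* $C$, with $2\le|C|\le n$, and *auxiliary vertices* $Y$. For $A\subseteq C$, put

$$g(A)=\min_{X\subseteq Y}d(A\cup X)=g(C\setminus A).$$

A number $\mu>0$ is given such that $g(A)\ge\mu$ whenever $\emptyset\ne A\ne C$. The total capacity of $N$ is assumed to be at most $n^{O(1)}\mu$.

*Definition:* A computation on a graph is *economical* if it meets three conditions.

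1) It takes near-linear work and $\tilde O(1)$ depth, counting flow calls as single steps.

2) The graph of each call consists of a nonempty set $U$ of auxiliary vertices, the arcs at $U$, and $O(1)$ further vertices and arcs.

3) Each auxiliary vertex belongs to $\tilde O(1)$ of the sets $U$.

For a randomized computation, these bounds need only hold with probability $1-n^{-\gamma}$, for any desired constant $\gamma$.

### A. Nested Cuts and Bisection

Let $\mathcal Z$ be a family of vertex sets closed under union and intersection. For $A$ disjoint from all its members, let $Z(A)$ be the smallest member minimizing $d(A\cup Z)$. It exists by (1). When $\mathcal Z$ consists of all subsets of $Y$, write $X(A)$ for $Z(A)$. The following facts are standard, and the first underlies parametric flow methods [20].

*Lemma 2:* If $A\subseteq B$, then $Z(A)\subseteq Z(B)$. If $A,B\subseteq C$ are disjoint, then so are $X(A)$ and $X(B)$.

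*Proof:* Apply (1) to $A\cup Z(A)$ and $B\cup Z(B)$. Their union is a candidate for $B$, so $Z(A)\cap Z(B)$ is a minimizer for $A$. For the second claim, (2) shows in the same way that $X(A)\setminus X(B)$ is a minimizer for $A$. Minimality gives both conclusions. □

For $P\subseteq Q$, let $N[P,Q]$ be obtained by condensing $P$ into a source, condensing the complement of $Q$ into a sink, and merging parallel arcs. The vertices of $Q\setminus P$ are *free*. This graph determines $d(S)$ for all $P\subseteq S\subseteq Q$, and all but one of its arcs meet a free vertex. Thus graphs of this form with disjoint free sets have total size linear in the size of $N$ plus their number.

Suppose that $A_1\subsetneq\dots\subsetneq A_r$, and that all the $Z(A_i)$ lie between known members $Z^-\subseteq Z^+$ of $\mathcal Z$. *Bisection* works in $N[A_1\cup Z^-,A_r\cup Z^+]$. It computes $Z=Z(A_h)$ for the middle index $h$. It then treats, in parallel, the earlier indices with bounds $Z^-,Z$ and the later indices with bounds $Z,Z^+$.

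Lemma 2 justifies these bounds. The two new graphs are condensations of the current one, and their free sets are disjoint. There are $r$ subproblems in $O(\log r)$ levels. Hence *bisection is economical if each single minimization is economical in the graph of its subproblem*. The nested minimizers are reported by giving the index at which each vertex enters.

In particular, bisection is economical when $\mathcal Z$ consists of all sets between two subsets of $Y$. A single minimization is then one flow call on the free auxiliary vertices, or a summation if there are none. I refer to this case as a *chain search*.

*Lemma 3:* Given a rooted binary tree with leaf set $C$, let $A_z$ be the set of leaves below node $z$. All the sets $X(A_z)$ can be found economically, represented by the lowest node, if any, at which each auxiliary vertex enters.

*Proof:* Divide the tree into heavy paths, each of which continues from a node to its child with more leaves. Every route from the root meets $O(\log n)$ of these paths. Apply a chain search to the path containing the root.

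Suppose another path begins at a child $z_1$ of $z$, whose other child is $z_2$. By Lemma 2, its chain search needs only the auxiliary vertices in $X(A_z)\setminus X(A_{z_2})$. Paths with the same number of paths above them therefore have disjoint free sets, and they are processed together. □

A cyclic order of $C$ has $|C|$ *gaps* between consecutive terminals. Two gaps delimit an *interval* and its complement. Let $\operatorname{val}(i)$ be the least value of $g$ on a nonempty proper interval with one end at gap $i$. The other end of a minimizing interval is a *partner* of $i$.

*Lemma 4:* Given a cyclic order, the values and partners of all gaps can be found economically.

*Proof:* Write the order as $v_1,\dots,v_{|C|}$, let gap $i$ precede $v_{i+1}$, and put $I(i,j)=\{v_{i+1},\dots,v_j\}$. By symmetry of $g$, it suffices to consider $0\le i<j<|C|$.

Recurse on a range $[i_0,j_0]$ of gaps, supplied with a set $W\subseteq Y$ that contains $X(I(i_0,j_0))$. Initially $W=Y$. By Lemma 2, every interval within the range can be evaluated in $N[\emptyset,I(i_0,j_0)\cup W]$.

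Split the range evenly into $[i_0,h]$ and $[h+1,j_0]$. At most two flow calls give $X(I(i_0,h))$ and $X(I(h+1,j_0))$. These sets are disjoint by Lemma 2, and they are supplied to the two halves. The subproblems on each of the $O(\log n)$ levels thus have disjoint free sets.

It remains to treat pairs with $i\le h<j$. The family

$$\mathcal Z=\{I(h,j)\cup X:\ h<j\le j_0,\ X\subseteq W\}$$

is closed under union and intersection. Apply bisection to the chain of sets $I(i,h)$. A single minimization has bounds $I(h,j^-)\cup X^-$ and $I(h,j^+)\cup X^+$. Perform it by a chain search over $I(i,j)$, $j^-\le j\le j^+$, with $X^-\subseteq X\subseteq X^+$. The first $j$ attaining the least value, together with its smallest $X$, gives the smallest minimizer.

Each single minimization is economical, so the bisection is too. It gives the best $j$ for every $i$. The symmetric computation gives the best $i$ for every $j$. Finally, each gap keeps its best result over all levels. □

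### B. Replacing the Auxiliary Vertices by a Demand Graph

For a weighted graph $D$ on $C$, let $D(A)$ denote the value of the cut $A$. A family is *laminar* if any two members are nested or disjoint. The next lemma is a form of the locking theorem (compare [15] and [5, Theorem 3.3]). What it adds is that the computation is economical.

*Lemma 5:* Given a laminar family $\mathcal L$ on $C$, represented by a rooted tree, an economical randomized computation produces a weighted graph $D$ on $C$ such that

$$D(A)\le g(A)\quad\text{for all }A\subseteq C,$$

$$D(A)\ge g(A)-\mu/1000\quad\text{for all }A\in\mathcal L.$$

*Proof:* Refine $\mathcal L$ to a binary tree with leaves $C$, and apply Lemma 3. Put $S_z=A_z\cup X(A_z)$, except that $S_z=C\cup Y$ at the root. These sets are laminar by Lemma 2, and $d(S_z)=g(A_z)$. The *home* of a vertex is the lowest $z$ for which it lies in $S_z$. For an internal node $z$, the vertices with home $z$ form a set $Y_z\subseteq Y$.

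*Local flows.* Let $z$ have children $z_1,z_2$, and suppose $Y_z\ne\emptyset$. Condense $S_{z_1}$, $S_{z_2}$ and the complement of $S_z$ into three *poles*, and omit the arcs between poles. At the root, the third pole is isolated. Let $d_1,d_2,d_3$ be the total capacities at the poles.

Every cut separating pole $i$ from the other two has value at least $d_i$. Otherwise, moving vertices of $Y_z$ would improve one of $S_{z_1},S_{z_2},S_z$. Placing all of $Y_z$ with one pole shows that $d_1,d_2,d_3$ satisfy the triangle inequalities.

By the max-flow min-cut theorem, any net outflows at the poles can be realized if they sum to zero and have absolute values at most $d_1,d_2,d_3$. Two flow calls therefore give flows $\varphi$ and $\psi$ with net outflows

$$(d_1,\ d_3-d_1,\ -d_3)\qquad\text{and}\qquad(d_1,\ -d_2,\ d_2-d_1).$$

As in the two-commodity flow theorem [16], take $f=(\varphi+\psi)/2$ and $f'=(\varphi-\psi)/2$. On every arc, $|f|+|f'|=\max\{|\varphi|,|\psi|\}\le c$. The net outflows of $f$ and $f'$ are

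$$\Big(d_1,\ -\tfrac{d_1+d_2-d_3}2,\ -\tfrac{d_1+d_3-d_2}2\Big)\qquad\text{and}\qquad\Big(0,\ \tfrac{d_2+d_3-d_1}2,\ -\tfrac{d_2+d_3-d_1}2\Big).$$

At pole $i$ their absolute values add up to $d_i$. Consequently $|f|+|f'|=c$ on every arc at a pole, and neither flow both enters and leaves the same pole. The sets $Y_z$ are disjoint, so these calls are economical.

*Joining the local flows.* Build one directed flow on the following vertices:

- a source $t^+$ and a sink $t^-$ for each terminal $t$;
- vertices $[uv]$ and $[vu]$ for each arc $uv$ whose ends have different homes;
- four copies $(y,\sigma)$ of each $y\in Y_z$, one for each of the flows $\sigma=f,-f,f',-f'$ at $z$.

Within $Y_z$, the copies labeled $\sigma$ carry the flow $\sigma$. Now let $u$ and $v$ be adjacent with different homes. If the home of $v$ is a leaf $t$, send $c(uv)$ from $[uv]$ to $t^-$ and from $t^+$ to $[vu]$. If $v\in Y_z$, send the positive part of $\sigma(u,v)$ from $[uv]$ to $(v,\sigma)$, and the positive part of $\sigma(v,u)$ from $(v,\sigma)$ to $[vu]$. Flow is conserved at all *inner* vertices, meaning those other than sources and sinks. Exactly $c(uv)$ passes through $[uv]$.

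A walk in this flow that enters $Y_z$ from one pole must leave toward a different pole. Its route in the binary tree never reverses, so that route is a simple path. In particular, no closed walk contains a vertex $[uv]$. A walk from $t^+$ to $t'^-$ corresponds to a walk in $N$ from $S_t$ to $S_{t'}$. It crosses the cut $S_z$ once if $A_z$ separates $t$ from $t'$, and otherwise not at all.

Take any decomposition into source–sink walks and closed walks. Let $D^*$ give each pair of terminals half the total value of the walks between them. The source–sink walks load each arc of $N$ by at most twice its capacity, with equality if its ends have different homes. Hence $D^*(A_z)=d(S_z)=g(A_z)$.

For an arbitrary $A$, Lemma 2 shows that $A\cup X(A)$ contains $S_t$ when $t\in A$ and is disjoint from $S_t$ otherwise. Every walk counted in $D^*(A)$ therefore crosses this cut, and $D^*(A)\le g(A)$.

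*Decomposing in parallel.* I use a form of the shortcutting method of [17]. In one round, mark each directed arc "first" or "second" by a fair coin. At each inner vertex, lay the entering first arcs end to end on a line from 0, as segments whose lengths are their flows. Do the same for the leaving second arcs, and subdivide at all endpoints.

A piece covered by both lists becomes one arc bypassing the vertex. A piece covered by one list remains as a copy of its arc. Discard loops. Each arc takes part at no more than one vertex, conservation is maintained, and the number of arcs does not grow.

Let $\Theta$ be the sum of the flows through the inner vertices. At any inner vertex, with probability at least $1/4$, both lists carry at least half of the flow through it. A round therefore multiplies the expectation of $\Theta$ by at most $7/8$. Initially $\Theta\le n^{O(1)}\mu$. Continue until $\Theta\le\mu/1000$, which takes $O(\log n)$ rounds with high probability.

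Let $D$ give each pair of terminals half the flow on the direct source–sink arcs between them. A decomposition of the final flow expands into one of the original flow. Its indirect source–sink paths have total value at most $\Theta$. For the resulting $D^*$, every $A$ thus satisfies $D^*(A)-\Theta\le D(A)\le D^*(A)$. □

### C. Random Cyclic Orders

*Theorem 3:* An economical randomized computation produces a cyclic order of $C$ in which each fixed nonempty proper set $A$ with $g(A)\le1.01\mu$ is an interval with probability at least $0.03$.

The proof grows a random tree and then converts it into a tour. The analysis of the first part follows Karger's argument for sampling matroid bases [18]. The parity device in the second part is used for traveling salesman tours by Chen, Khanna and Tan [19].

*Proof:* Put $\mu'=0.999\mu$ and $\rho=g(A)/\mu'<1.012$. Lemma 5 gives cut value at least $\mu'$ to every nonempty proper member of the family to which it is applied.

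*The tree.* Begin with empty forests $F_1,\dots,F_\ell$ on $C$, where $\ell$ is a sufficiently large multiple of $\log n$. Perform $202\ell$ rounds of the following steps.

Step 1) Apply Lemma 5 to the components of all the forests, obtaining $D$.

Step 2) Sample each arc of $D$, of weight $w$, independently with probability $\min\{1,w/(100\mu')\}$.

Step 3) For $j=1,\dots,\ell$, add to $F_j$ a maximal subset of the remaining sampled arcs that creates no cycle.

An arc passed beyond $F_j$ has its ends connected in $F_j$. The components of $F_{j+1}$ therefore refine those of $F_j$, so the family in Step 1 is laminar.

Let $k_j$ be the number of components of $F_j$, and put $\Delta_j=\sum_{i\le j}(k_i-1)$, with $\Delta_0=0$. In a round, $\Delta_j$ drops by the number of arcs accepted into $F_1,\dots,F_j$. These arcs, together with the old $F_j$, connect the ends of every sampled arc. Their number is thus at least half the number of old components of $F_j$ that some sampled arc leaves.

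If $k_j\ge2$, each component is left with probability at least $1-e^{-0.01}\ge0.00995$. With $p=0.004975$, the new value $\Delta_j'$ therefore satisfies, conditionally on the past,

$$E[\Delta_j']\le\Delta_j-p(k_j-1)=(1-p)\Delta_j+p\Delta_{j-1}.$$

This holds trivially when $k_j=1$. By induction, after $R$ rounds,

$$E[\Delta_j]\le\ell n\,\Pr[\operatorname{Bin}(R,p)<j].$$

For $R=202\ell$, the binomial mean is $1.00495\ell$. The Chernoff and Markov inequalities show that, for our choice of $\ell$, all the forests are spanning trees with probability at least $399/400$. If they are not, return an arbitrary order.

Let $T$ be a uniformly chosen one of the forests. Each round samples at most $\rho/100$ arcs across $A$ in expectation. So $T$ has at most $2.02\rho$ arcs across $A$ in expectation.

*The tour.* Root $T$ and apply Lemma 5 to the vertex sets of its rooted subtrees. Sample each resulting arc, of weight $w$, independently with probability $\min\{1/2,w/(3\mu')\}$. Call the sample $B$.

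Form a multigraph containing every arc of $B$ once. Include an arc $e$ of $T$ once if an odd number of arcs of $B$ cross the cut defined by $e$, and twice otherwise. This multigraph is connected. Modulo 2 it is the sum of the fundamental cycles of the arcs of $B$, so all its degrees are even. Return the order of first visits along an Euler circuit.

Fix $e$, and let $p_1,p_2,\dots$ be the sampling probabilities of the arcs across its cut. Either one of them is $1/2$, or their sum is at least $1/3$. In both cases the expected multiplicity of $e$ is

$$1+\tfrac12\Big(1+\prod_i(1-2p_i)\Big)\le\frac{3+e^{-2/3}}2<1.757.$$

Let $M$ count the arcs of the multigraph across $A$, with $M=0$ if the forests were not all spanning. Then

$$E[M]\le\Big(1.757\cdot2.02+\tfrac13\Big)\rho<3.93.$$

When the forests are spanning, $M$ is positive and even. Hence

$$E[M]\ge4\cdot\tfrac{399}{400}-2\Pr[M=2],$$

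and $\Pr[M=2]\ge0.03$. Omitting repeated visits does not increase the number of crossings, so $M=2$ implies that $A$ is an interval. □

## IV. Hierarchical Implementation

### A. Raising the Threshold

*Theorem 4:* Let $H$ be a graph on $V$, not necessarily connected, with at most $m$ arcs and total capacity at most $n^{O(1)}\mu$. Suppose its $\mu$-classes are given and number fewer than $K$. For $\mu<\nu\le1.01\mu$, one can find a partition $\Pi$ with $O(K\log n)$ parts which, with high probability, is faithful for $H$ at every $\theta\le\nu$. The work, depth and calls obey the bounds of Theorem 2.

*Proof:* Condense the $\mu$-classes and make a tree call. Every cut lighter than $\mu$ survives, and any two classes are separated by such a cut. Each arc of this tree therefore defines a minimum cut of $H$ between vertices of its two end classes.

*The graphs $N_C$.* For each class $C$, form $N_C$ from $H$ by condensing each branch of the tree at $C$ into an auxiliary vertex. By Theorem 1, applied to one branch after another, $N_C$ preserves $\lambda_H(u,v)$ for $u,v\in C$. If $|C|\ge2$, it satisfies the assumptions of Section III. The graphs $N_C$ have fewer than $2K$ auxiliary vertices in total.

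They can be built with $\tilde O(m)$ work and $\tilde O(1)$ depth. Root the tree and divide it into heavy paths. An arc of $H$ contributes to $N_C$ only when $C$ lies on the tree path between its ends. At all but $O(\log K)$ of these classes, it joins the parent branch to the branch of the heavy child. List the other contributions explicitly. The one missing capacity in $N_C$ equals the capacity of the tree arc above $C$, minus the listed contributions at the parent branch.

*Trials.* Make $O(\log n)$ independent trials of the following procedure.

Step 1) For each class with at least two vertices, draw a cyclic order by Theorem 3 and apply Lemma 4.

Step 2) Among the gaps of value below $\nu$ in all the orders, select $2K$ of smallest value, or all of them if there are fewer. Mark these gaps and one partner of each.

Step 3) Cut the orders at the marked gaps and condense each resulting run. Condense each class with no marked gap as a whole. This gives a condensation $H'$ of $H$ with at most $5K$ vertices.

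Step 4) Make a tree call on $H'$. Among the tree arcs lighter than $\nu$, record the cuts of the $K-1$ lightest, or of all if there are fewer.

Let $\Pi$ be the coarsest partition in which every recorded cut survives. It is the common refinement of one partition from each trial, and is computed by sorting.

*Size of $\Pi$.* There are $r=O(K\log n)$ recorded cuts, and every arc between parts lies in one of them. Hence $\sum_{P\in\Pi}d(P)\le2.02r\mu$. A part with $d(P)<\mu$ is a union of $\mu$-classes, so there are fewer than $K$ such parts. Thus $|\Pi|\le K+2.02r$.

*Faithfulness.* For every pair $u,v$ in a common class $C$ with $\lambda_H(u,v)<\nu$, fix a minimum cut between them in $N_C$. By Theorem 3 and a union bound, with high probability the terminal side of each fixed cut is an interval in some trial. Assume this event, and let $\theta\le\nu$.

Suppose first that $\kappa_{H'}(\theta)\ge K$ in some trial. That trial records $K-1$ tree cuts, all lighter than $\theta$. They survive in $H/\Pi$, so $\kappa_{H/\Pi}(\theta)\ge K$.

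Suppose instead that $\kappa_{H'}(\theta)<K$ in every trial. Then every trial records all its tree cuts lighter than $\theta$.

Every trial also selects all its gaps of value below $\theta$. Otherwise $2K$ selected gaps have such values. Joining each to its partner gives a graph on at least $2K$ gaps with no isolated vertex, and this graph contains a forest with $K$ edges. Each of these edges corresponds to a cut lighter than $\theta$ that survives in $H'$. Among all consecutive pairs in all the orders, this cut separates exactly those at its two gaps. The edges of a forest have linearly independent incidence vectors modulo 2, so the indicator functions of these $K$ cuts are also independent. They are constant on the $\theta$-classes of $H'$. This forces $\kappa_{H'}(\theta)\ge K$, a contradiction.

Now let $\lambda_H(u,v)<\theta$. If $u,v$ lie in different $\mu$-classes, their minimum cut survives in every $H'$. If they lie in the same class, take a trial in which the terminal side of their fixed cut is an interval. Both gaps of that interval have value below $\theta$, so both are marked and the cut survives.

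In either case, the equivalent tree of some $H'$ separates $u$ from $v$ by a cut lighter than $\theta$, and this cut is recorded. Hence $H/\Pi$ and $H$ have the same $\theta$-classes. □

A *phase* consists of Theorem 4 followed by a tree call on $H/\Pi$. If $\kappa_{H/\Pi}(\nu)<K$, Lemma 1(a) shows that the phase has found the $\nu$-classes of $H$. Otherwise $\Pi$ is faithful at every threshold.

### B. The Clustering Algorithm

Starting the phases at the smallest capacity could require an unbounded number of them. The following algorithm uses a truncated graph to find the exact classes at a suitable starting threshold.

*Clustering Algorithm:*

Step 1) Let $b$ be the $(K-1)$th smallest capacity in a maximum spanning tree of $G$. Reduce every capacity exceeding $2mb$ to $2mb$, and call the result $G_1$.

Step 2) Put $\xi=b/(2Km)$. Delete the arcs of $G_1$ lighter than $\xi$, obtaining $G_0$. The $\xi$-classes of $G_0$ are its connected components. Starting from $\mu=\xi$, run phases with $\nu=\min\{1.01\mu,b\}$ until the $b$-classes of $G_0$ are known. Condense them and make a tree call.

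Step 3) Divide $[b/2,b)$ into $K$ equal intervals, closed on the left and open on the right. Choose one containing no capacity of this tree, and let $\mu_1$ be its right endpoint. Read off the $\mu_1$-classes of $G_0$.

Step 4) Starting from these classes and $\mu=\mu_1$, run phases on $G_1$ with $\nu=1.01\mu$ until $\kappa_{G_1/\Pi}(\nu)\ge K$.

Step 5) Make a tree call on $G/\Pi$, and contract all but the $K-1$ lightest arcs.

*Proof of Theorem 2:* The arcs of $G$ with capacity at least $b$ form fewer than $K$ components. Those with capacity greater than $b$ form at least $K$ components, each with cut value at most $mb$. Hence $G$, $G_1$ and $G_0$ have fewer than $K$ classes at threshold $b$, while $G$ and $G_1$ have at least $K$ classes at every threshold above $mb$.

Step 2 therefore completes in $O(\log n)$ phases. Its last tree has at most $K-2$ arcs and shows all the flow values of $G_0$ below $b$. The interval sought in Step 3 exists. For every pair of vertices,

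$$\lambda_{G_0}\le\lambda_{G_1}\le\lambda_{G_0}+m\xi=\lambda_{G_0}+\frac b{2K}.$$

If $\lambda_{G_0}<\mu_1$, the choice of interval gives $\lambda_{G_0}<\mu_1-b/(2K)$, and hence $\lambda_{G_1}<\mu_1$. Thus $G_0$ and $G_1$ have the same $\mu_1$-classes, as Step 4 requires.

Every phase of Step 4 starts with $b/2\le\mu\le mb$. There are $O(\log n)$ such phases, and the last has $\nu\le1.01mb$.

Step 1 leaves cut values below $2mb$ unchanged and keeps all other cut values at least $2mb$. It therefore changes no class at a threshold up to $\nu$, either in $G$ or in $G/\Pi$. So $\Pi$ is faithful for $G$ up to $\nu$, and $\kappa_{G/\Pi}(\nu)\ge K$. It is then faithful at every threshold, and Lemma 1(b) proves that Step 5 is correct.

In every phase $\mu\ge\xi$, and the total capacity is at most $2m^2b\le4Km^3\mu$. The capacity hypothesis of Theorem 4 is thus satisfied. Summing over the $O(\log n)$ phases gives the stated bounds. Choosing the constants large enough makes the total failure probability at most $1/n^2$. A run that would exceed the bounds is aborted. □

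### C. Cost of the Calls

Parallel arcs are merged before each call, and the resulting flows are divided among them in proportion to capacity.

*Proof of Corollary 1:* On a graph with $k$ vertices, $m'$ arcs and real capacities, a maximum flow takes $O(km'\log k)$ operations [23]. It can also be found in $O(k^2\log k)$ parallel time on $k$ processors [24]. A search of the residual graph gives the smallest source side. By Theorem 1, a tree call costs at most $k$ such flows.

Every call has $m'=\tilde O(\min\{m,K^2\})$, and the values of $k$ sum to $\tilde O(K)$. Both bounds follow. □

*Proof of Corollary 2:* Every capacity in a call is an integer bounded by a polynomial in $n$. It suffices to implement a call on $k$ vertices with $\tilde O(k^{O(1)})$ work and $\tilde O(1)$ depth.

For a flow call, introduce the bits of the capacities one at a time, doubling the previous flow at each stage. In each of the $O(\log n)$ stages, the residual maximum flow is at most $k^2$, so residual capacities may be truncated to $k^2$. Directed maximum flows with capacities given in unary can be constructed in randomized polylogarithmic depth and polynomial work [25]. Repetition makes the error probability an arbitrarily small inverse power of $n$. Repeated squaring of the residual adjacency matrix gives the smallest source side.

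For a tree call, carry out many Gomory–Hu splits at once, as in [26]. Let $U$ be a node of the tree under construction, with $|U|\ge2$, and condense the branches at $U$. For all distinct $t,r\in U$, compute in parallel the smallest side $M_{t,r}$ containing $t$ of a minimum cut between $t$ and $r$. Call this set *small* if it contains at most $|U|/2$ vertices of $U$.

The sets $M_{t,r}$ and $M_{r,t}$ are disjoint, so at least one is small. Hence there is an $r$ such that $M_{t,r}$ is small for at least $(|U|-1)/2$ vertices $t$. For fixed $r$ these sets are laminar [5, Lemma 2.1]. The maximal small ones are therefore disjoint, and splitting them all off is a valid sequence of Gomory–Hu steps. Every resulting node has at most $(|U|+1)/2$ vertices, so $O(\log k)$ rounds complete the tree. □

## V. Conclusion

The optimal $K$-partition of Wu and Leahy can be computed, with high probability, without posing flow problems on more than $\tilde O(K)$ vertices in total. The remaining computation takes near-linear work and polylogarithmic depth, needs no threshold as input, and allows arbitrary real capacities.

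The results are asymptotic. The logarithmic factors have not been optimized, and the algorithm has not been tested on images. It remains open whether the same reduction can be made deterministic, and whether its $\tilde O(m)$ term can be made linear.
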